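# A Dichotomy for Risk-aware Markov Decision Processes: Strongly Polynomial or NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study risk-aware Markov Decision Processes (MDPs) whose objective is a fixed function $F$ of finitely many expected rewards and risks. For every upper semicontinuous semialgebraic $F$ and every fixed discount factor, we prove that optimizing $F$ is either strongly polynomial or NP-complete. A decidable curvature condition separates the two cases. One algorithm handles all tractable objectives, including some whose level sets are not finite unions of convex sets. It is a parametric search that branches, and its analysis uses tropical geometry. As a special case, Extended Markov Ratio Decision Processes are NP-complete for every rational exponent strictly between 0 and 1.

## 1 Introduction

Risk often enters a Markov Decision Process (MDP) through a nonlinear function of a few expectations. Examples are constrained MDPs [Altman, 1999], the ratio of reward to risk [Derman, 1962], and mean-variance trade-offs [Xia and Ma, 2023].

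With a fixed discount factor, an ordinary MDP can be solved in *strongly-polynomial* time [Ye, 2011]. That is, the number of arithmetic operations is polynomial in the numbers of states and actions, and all intermediate numbers have polynomial length. [Zadorojniy *et al.*, 2023] ask which extensions of MDPs keep this property. They introduce the Extended Markov Ratio Decision Process (EMRDP), which maximizes $\mathfrak r(\pi)/\mathfrak d^\omega(\pi)$ for expected reward $\mathfrak r$ and expected risk $\mathfrak d$. They solve it in strongly-polynomial time when risk is monotone in the actions.

### 1.1 Contribution

For a fixed discount factor, we answer the question for all upper semicontinuous semialgebraic objectives at once, with no structural assumption on the MDP. The only obstruction is a *dent*: a parametric linear program over a level set of the objective whose value is strictly convex in the parameter.

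Our main result is that every objective without a dent can be optimized in strongly-polynomial time. Every objective with a dent is NP-complete. Hence, unless P = NP, none of these objectives is polynomial without being strongly polynomial.

The algorithm reduces the problem to ordinary MDPs, and the reduction does not depend on the reward model. For deterministic transitions, it is strongly polynomial even when the discount factor is part of the input.

### 1.2 Related Work

[Megiddo, 1979] introduced parametric search for ratio objectives. Together with [Ye, 2011], it already settles $\omega=1$ for a fixed discount factor. [Norton *et al.*, 1992], [Toledo, 1992] and [Cohen and Megiddo, 1993] extended the method to convex problems in fixed dimension. We borrow their recursion on hyperplanes, and Lemma 1 is a form of their method. In those works, convexity selects one side of each hyperplane. We follow both sides and prove that few branches survive.

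For negative results, [Pardalos and Vavasis, 1991] and [Matsui, 1996] proved NP-hardness of particular low-rank objectives over general polytopes. Our reduction, like theirs, forces a polytope to follow a parabola. It uses the tent-map expansion of the square [Yarotsky, 2017] and circuits of sums and convex hulls [Hrubeš and Yehudayoff, 2021].

[Bodirsky *et al.*, 2012] study linear programs with an unbounded number of semialgebraic constraints, where a rationally witnessed failure of essential convexity already causes hardness. [Luo and Pappas, 2026] describe the exact Pareto front of a multi-objective MDP. Our algorithm does not enumerate that front.

**Organization.** §2 gives background and §3 states the dichotomy. §4 presents the algorithm and §5 bounds its running time. Hardness is proved in §6, and §7 gives applications.

## 2 Background

An MDP has $n$ states, $k$ actions, and $m$ immediate reward or risk vectors $r^1,\dots,r^m\in\mathbb Q^{nk}$. The number $m$ is fixed, and all data are rational. We use the discounted model with factor $\beta\in(0,1)$, or the average model for unichain MDPs. For a policy $\pi$ with normalized occupation measure $\rho^\pi$, let
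$$x(\pi)=(r^1\cdot\rho^\pi,\dots,r^m\cdot\rho^\pi).$$
These vectors form the *achievable polytope* $\mathcal P\subset\mathbb R^m$, which is the convex hull of the vectors of deterministic policies [Altman, 1999]. A *policy simplex* is the convex hull of at most $m+1$ such vectors, given together with their policies. By Carathéodory's theorem, policy simplices cover $\mathcal P$.

A *sign algorithm* is a deterministic algorithm that receives the MDP and a hidden vector in $\mathbb R^m$. It accesses that vector only by querying the signs of rational affine functions. It has *cost* $T$ if it always uses at most $T$ queries and arithmetic operations, on numbers of polynomial length. An *optimizer* is a sign algorithm with linear queries that, for hidden $\lambda$, returns a deterministic $\pi$ maximizing $\lambda\cdot x(\pi)$, together with $x(\pi)$.

Policy iteration and the Simplex algorithm, applied to the reward $\sum_i\lambda_ir^i$, only compare linear forms in $\lambda$. Their known iteration bounds therefore give the following.

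**Proposition 1** ([Scherrer, 2016; Post and Ye, 2015])**.** *Discounted MDPs have an optimizer of cost polynomial in $n$, $k$ and $1/(1-\beta)$. For deterministic transitions, there is one of cost polynomial in $n$ and $k$.*

**Proposition 2** ([Renegar, 1992])**.** *A first-order sentence over the reals, with a fixed number of variables and $s$ rational polynomial conditions of bounded degree, can be decided with $s^{O(1)}$ operations on numbers of polynomial length.*

We also use standard facts from [Bochnak *et al.*, 1998]. First-order statements transfer between real closed fields. A semialgebraic function of one variable is smooth, with second derivative of constant sign, between finitely many break points. The number of break points is bounded within a semialgebraic family.

## 3 Criteria and Dents

A *criterion* is a function $F:\mathbb R^m\to[-\infty,\infty]$ whose level sets
$$S_\theta=\{x: F(x)\ge\theta\},\qquad\theta\in\mathbb R,$$
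are closed, and for which $\{(x,\theta):x\in S_\theta\}$ is semialgebraic over $\mathbb Q$. Closedness guarantees an optimal policy. The criterion is fixed, and all constants may depend on it.

To *solve* an instance is to find a policy simplex that contains a maximizer of $F$ over $\mathcal P$. The optimal mixing weights are then algebraic numbers given by a problem of constant size. Mixing the occupation measures with these weights yields an optimal stationary policy.

**Definition 1** (Dent)**.** A *dent* of $F$ is a level $\theta$ and a polytope $Q\subset\mathbb R\times\mathbb R\times\mathbb R^m$ such that
$$g(t)=\max\{y:\ (t,y,x)\in Q,\ x\in S_\theta\}\tag{1}$$
is defined and satisfies $g''>0$ on some open interval.

If $S_\theta$ is convex, then $g$ is concave. If $S_\theta$ is a finite union of convex sets, then $g$ is piecewise concave. Neither case gives a dent. We show in §7 that there are further criteria without dents.

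**Theorem 1.** *Let $F$ be a criterion.*

*(a) If $F$ has no dent, then MDPs with an optimizer of cost $T$ can be solved with $T^{O(1)}$ operations on numbers of polynomial length. In particular, the problem is strongly polynomial for every fixed $\beta$, and for deterministic transitions with arbitrary $\beta$.*

*(b) If $F$ has a dent, there is a rational $\theta$ such that deciding whether some policy has $F(x(\pi))\ge\theta$ is NP-complete. This holds for every fixed rational $\beta\in(0,1)$, already with two actions.*

*(c) Whether $F$ has a dent is decidable from its description.*

## 4 A General Algorithm

### 4.1 Algorithm Description

A *cut* is a rational linear inequality that is valid on $\mathcal P$. We first turn the optimizer into a membership test.

**Lemma 1.** *An optimizer of cost $T$ yields a sign algorithm of cost $T^{O(1)}$, the separator, that for hidden $x$ returns either a cut violated by $x$ or a policy simplex containing $x$.*

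*Proof.* Keep a nonempty list $V$ of vectors of deterministic policies. For a linear subspace $L$, let
$$\Lambda(L)=\{\lambda\in L:\ \lambda\cdot x>\lambda\cdot z\text{ for all }z\in V\}.$$
This set is convex and shrinks as $V$ grows. It is empty exactly when $x\in\operatorname{conv}V+L^\perp$. An inequality description of that polyhedron takes $|V|^{O(1)}$ operations to compute, and its normals lie in $L$. Querying these inequalities either shows that $\Lambda(L)$ is empty or gives a rational *witness* in it.

We describe a procedure for $L$ that either finds a violated cut, which ends the algorithm, or makes $\Lambda(L)$ empty. For $L=\{0\}$ there is nothing to do. Otherwise, simulate the optimizer and treat each query $a\cdot\lambda$ as follows.

- If $a\perp L$, answer 0.
- Otherwise, call the procedure for $L\cap a^\perp$ and then look for a witness in $\Lambda(L)$. If there is none, return. If there is one, answer with its sign.

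After the recursive call, the convex set $\Lambda(L)$ misses $a^\perp$. So every answer is correct for all of the current $\Lambda(L)$. When the optimizer returns $\pi$, add $x(\pi)$ to $V$. If a witness $\lambda$ remains, then $\pi$ is optimal for it, and $\lambda\cdot z\le\lambda\cdot x(\pi)$ is a cut violated by $x$. Otherwise $\Lambda(L)$ is empty.

If the procedure for $\mathbb R^m$ finds no cut, then $x\in\operatorname{conv}V$, and we test all subsets of at most $m+1$ vectors. There are at most $(T+1)^m$ calls. Each new inequality is determined by a bounded number of policy vectors and optimizer queries, so it has polynomial length. □

Algorithm 1 runs the separator on an unknown maximizer. It keeps a polyhedron $K\supseteq\mathcal P$ and an incumbent policy simplex $\Delta$. The points that might still improve on $\Delta$ form the set
$$U=\{x\in K:\ F(x)>\max\nolimits_\Delta F\},$$
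which can only shrink. For an affine subspace $L$, the call SEARCH$(L)$ makes $U\cap L$ empty. A *run* is a partial execution of the separator. Its *cell* is the set of $x\in L$ consistent with the answers it has received.

**Algorithm 1** Branching Parametric Search.

```
 1: K ← R^m;  Δ ← {x(π)} for any deterministic π
 2: SEARCH(R^m);  return Δ

 3: procedure SEARCH(L)
 4:   start one run of the separator
 5:   while some run remains do
 6:     for each run present at the start of this round do
 7:       advance it to its next query or to its output
 8:       if it outputs a cut then
 9:         add the cut to K; delete the run
10:       else if it outputs a simplex Δ' then
11:         Δ ← the better of Δ and Δ'; delete the run
12:       else if its query ℓ is constant on L then
13:         answer the query
14:       else
15:         SEARCH(L ∩ {ℓ = 0})
16:         fork the run into two, answered + and −
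17:     delete every run whose cell misses U
```

The comparison in Line 11 and the test in Line 17 use Proposition 2.

### 4.2 Correctness

**Lemma 2.** *For every criterion, Algorithm 1 terminates and solves the instance.*

*Proof.* We show by induction on $\dim L$ that SEARCH$(L)$ ends with $U\cap L=\emptyset$. The invariant is that the cells of the remaining runs cover $U\cap L$.

The output of a run is valid for its whole cell. After Line 9 the cell misses $K$. After Line 11 we have $F\le\max_\Delta F$ on the cell. In both cases the cell misses $U$. The points lost in Line 16 lie on $\{\ell=0\}$, and by induction Line 15 has removed them from $U$. So the invariant holds.

Only runs with nonempty cells are advanced. Each is a true execution of the separator, so the loop ends. Finally, $U=\emptyset$ and $\mathcal P\subseteq K$ imply that $\Delta$ contains a maximizer. □

## 5 Strong Polynomiality

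### 5.1 Running Time

The number of runs could double in every round. We show that sustained growth forces the following configuration.

**Definition 2** (Ladder)**.** A *ladder* of length $N$ consists of a level $\theta$, points $x_1,\dots,x_N\in S_\theta$, and affine functions $\ell_1,\dots,\ell_N$ such that:

1. $\ell_j(x_i)<0$ for $i<j$, and $\ell_j(x_i)>0$ for $i\ge j$;
2. no $\ell_j$ has a zero in $S_\theta\cap\operatorname{conv}(x_1,\dots,x_N)$.

Restricting a ladder to a subset of its indices gives a ladder.

**Proposition 3** (Shelah and Hodges; see [Alon *et al.*, 2019])**.** *For every $N$ there is a $D$ with the following property. Label the internal nodes of a complete binary tree of depth $D$ by $\pm$-valued functions on a set. Label each leaf by an element on which the functions above it give the signs of its path. Then there are elements $x_1,\dots,x_N$ and functions $\ell_1,\dots,\ell_N$ among the labels such that $\ell_j(x_i)$ is negative exactly when $i<j$.*

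**Lemma 3.** *If $F$ has no ladder of some length $N$ and the separator has cost $T$, then Algorithm 1 uses $T^{O(1)}$ operations on numbers of polynomial length.*

*Proof.* Consider a call SEARCH$(L)$ just after Line 17. Choose a point of $U$ in the cell of each surviving run. The forks leading to these runs form a binary tree of depth at most $T$. By Line 15, no fork query has a zero in $U\cap L$.

Suppose this tree contains a subdivided complete binary tree of depth $D$, with $D$ from Proposition 3. We obtain chosen points $x_i$ and queries $\ell_j$ satisfying condition 1. Pick a real $\theta$ with $\max_\Delta F<\theta\le\min_iF(x_i)$. Since $K\cap L$ is convex,
$$S_\theta\cap\operatorname{conv}(x_1,\dots,x_N)\subseteq U\cap L.$$
So condition 2 holds as well, a contradiction.

Let $b(T,D)$ be the largest number of leaves of a binary tree of depth at most $T$ without such a subtree. At most one child of the root can contain one of depth $D-1$. Hence
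$$b(T,D)\le b(T-1,D)+b(T-1,D-1),\qquad b(T,1)=b(0,D)=1,$$
which gives $b(T,D)\le(T+1)^{D-1}$.

Each call has at most $T+1$ rounds, so it makes at most $(T+1)^D$ recursive calls. The recursion depth is at most $m$. Thus the total numbers of calls, runs and cuts are polynomial in $T$. Every cut, query and simplex is produced by a true execution of the separator, so it has polynomial length. Proposition 2 completes the proof. □

### 5.2 Ladders and Dents

**Lemma 4.** *If $F$ has a dent at level $\theta$, then $S_\theta$ contains infinitely many points such that no convex combination of them with at least two positive weights lies in $S_\theta$. In particular, $F$ has ladders of every length.*

*Proof.* Let $x_i$ attain (1) at distinct parameters $t_i$ in the interval of the dent. A combination of the points $(t_i,g(t_i),x_i)$ with at least two positive weights lies in $Q$ and has $y>g(t)$. Its $x$-part therefore lies outside $S_\theta$. In particular, the $x_i$ are distinct. To obtain a ladder, order any $N$ of them by a generic linear function and separate them by its level hyperplanes. □

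The converse is the main step of the paper.

**Theorem 2.** *If $F$ has no dent whose polytope is given by at most $2m+4$ inequalities, then its ladders have bounded length.*

The proof uses two known results.

**Proposition 4** (Theorem 1.3 of [Pór, 2018], applied to the vectors $(1,x_i)$)**.** *Fix $e\ge1$, $N$ and $q>1$. Every sufficiently long sequence in general position in $\mathbb R^e$ has a subsequence $x_1,\dots,x_N$ with the following property. There is a basis $f_0,\dots,f_e$ of the affine functions, one of which is the constant 1, such that all $f_l(x_i)$ are positive and each ratio $f_l/f_{l-1}$ grows by a factor of at least $q$ from $x_i$ to $x_{i+1}$.*

Let $\mathbb F$ be a non-archimedean real closed field. Let $\Gamma$ be the multiplicative group $\mathbb F_{>0}$ modulo the elements that lie between two positive rationals. We write $\Gamma$ additively. It is a divisible ordered group, and the quotient map $v$ records orders of magnitude:
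$$v(ab)=v(a)+v(b),\qquad v(a+b)=\max(v(a),v(b)).$$
A subset of $\Gamma^e$ is *semilinear* if it is a Boolean combination of finitely many inequalities $\alpha\cdot w\le\gamma$, with $\alpha$ rational and $\gamma\in\Gamma$.

**Proposition 5** ([Allamigeon *et al.*, 2020], Theorem 4 of the arXiv version)**.** *The coordinatewise image under $v$ of a semialgebraic subset of $\mathbb F_{>0}^e$ is semilinear.*

The theory of nontrivial divisible ordered abelian groups is complete and eliminates quantifiers. So the usual facts about finite hyperplane arrangements with rational normals hold over $\Gamma$. We call the open cells of an arrangement *chambers*.

*Proof of Theorem 2.* Suppose that there are ladders of every length. We will construct a path that violates condition 2.

**Step 1: an infinite ladder.** The points of a ladder are distinct. Color its subsets of size at most $m+2$ according to affine independence. By Ramsey's theorem, there are arbitrarily long ladders in general position within their affine hulls. Proposition 4 then gives, for each $N\ge2$, a ladder of length $N$ with growth factor $N$. For infinitely many $N$, the dimension $e\ge1$ and the index $o$ of the constant function are the same.

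Take a nonprincipal ultraproduct of these. We obtain a real closed field $\mathbb F$, a level set $S\subseteq\mathbb F^m$, and an $e$-dimensional affine subspace $E$ with functions $f_0,\dots,f_e$, where $f_o=1$. We also obtain a sequence $(x_i,\ell_i)_{i\ge1}$ with $x_i\in E$, whose finite parts are ladders over $\mathbb F$. The growth factor $q$ is infinite, so $\kappa=v(q)>0$. The hypothesis on dents is first-order, so it holds over $\mathbb F$.

Let $E^+=\{x\in E: f_l(x)>0\text{ for all }l\}$. For $x\in E^+$ put
$$\operatorname{Val}(x)=(v(f_0(x)),\dots,v(f_e(x))).$$
This vector lies in $\{w\in\Gamma^{e+1}:w_o=0\}$, which we identify with $\Gamma^e$. With $\varepsilon=\kappa/10$, define
$$A=\operatorname{Val}(S\cap E^+),\qquad B=A+(-\varepsilon,\varepsilon)^e .$$
By Proposition 5, the open set $B$ is a union of cells of a finite arrangement. Call a closed halfspace a *wall* if its boundary separates two adjacent chambers, of which the inner one lies in $B$ and the outer one misses $B$.

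**Step 2: every wall has the form**
$$w_j\le\gamma+\sum_{l\ne j}c_lw_l,\qquad c_l\ge0,\quad\sum_{l\ne j}c_l=1.\tag{2}$$

Write the wall as $\alpha\cdot w\le\gamma$. Since $w_o=0$, we may choose $\alpha_o$ so that $\sum_l\alpha_l=0$. We must show that only one coefficient is positive.

Suppose that two are positive. One of them has an index $j\ne o$, and we scale so that $\alpha_j=1$. If the other has an index $i\ne o$, let $I=\{i\}$. Otherwise let $I$ contain all indices except $j$ and $o$. Put $c=-\sum_{l\in I}\alpha_l$. In the first case $c<0$, and in the second $c=1+\alpha_o>1$.

Choose $w$ in the relative interior of the common facet of the two chambers. Choose $\delta>0$ so that $w+[-\delta,\delta]^e$ meets no other hyperplane. Let $\tau_0=\delta/(2+2|c|)$. For $0\le\tau\le\tau_0$ and $|h|<\delta$, consider the point
$$w(\tau,h)=w+\tau\mathbf 1_I+h\mathbf 1_{\{j\}}.$$
It lies in $B$ if $h<c\tau$, and outside the closure of $B$ if $h>c\tau$.

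Choose positive $z_l,b,M,t_0\in\mathbb F$ with
$$v(z_l)=w_l,\quad v(b)=\varepsilon,\quad v(M)=w_j+\delta/2+\varepsilon,\quad v(t_0)=\tau_0.$$
Put $z_l(t)=tz_l$ for $l\in I$, and $z_l(t)=z_l$ otherwise. Let $Q$ be the polytope given by
$$x\in E,\qquad 1\le t\le t_0,\qquad y=f_j(x),\qquad 0\le y\le M,$$
$$z_l(t)/b\le f_l(x)\le b\,z_l(t)\qquad(l\ne j,o).$$
These are $2m+4$ inequalities. We claim that the function (1) satisfies
$$v(g(t))=w_j-\varepsilon+c\tau,\qquad\text{where }\tau=v(t).\tag{3}$$

For the lower bound, let $-\delta<h<c\tau$. Some $x\in S\cap E^+$ has $\operatorname{Val}(x)$ strictly within $\varepsilon$ of $w(\tau,h)$ in every coordinate. This $x$ is feasible, so $g(t)$ is defined and positive, and $v(g(t))>w_j+h-\varepsilon$.

For the upper bound, suppose a feasible $x\in S$ has $u=v(f_j(x))-w_j>c\tau-\varepsilon$. Feasibility gives $u\le\delta/2+\varepsilon$. Hence $h=\min(u+\varepsilon,\delta/2)$ satisfies $h>c\tau$ and $|h-u|\le\varepsilon$. Then $w(\tau,h)$ is within $\varepsilon$ of $\operatorname{Val}(x)\in A$, so it lies in the closure of $B$. This is impossible, and (3) follows.

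As there is no dent, $g$ is concave between finitely many break points. One piece contains points $t_1<t_2<t_3$ whose valuations satisfy $\tau_1<\tau_2<\tau_3$. Concavity gives
$$g(t_2)\ge\frac{t_3-t_2}{t_3-t_1}\,g(t_1)+\frac{t_2-t_1}{t_3-t_1}\,g(t_3).$$
Both terms are positive. By (3), the first gives $c\tau_2\ge c\tau_1$, and the second gives $c\tau_2\ge\tau_2-\tau_3+c\tau_3$. Thus $0\le c\le1$, a contradiction.

**Step 3: a polyhedron close to $A$.** For a chamber $C\subseteq B$, let $\Pi_C$ be the intersection of all walls containing $C$.

Let $C'$ be a chamber outside $B$. There is a chain of adjacent chambers from $C$ to $C'$ that crosses each hyperplane at most once. Where it leaves $B$, it crosses a wall that contains $C$ and excludes $C'$. So every chamber in $\Pi_C$ lies in $B$. Since $\Pi_C$ is full-dimensional, it lies in the closure of $B$. In particular, every point of $\Pi_C$ is within $2\varepsilon$ of $A$.

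The finitely many sets $\Pi_C$ cover the open set $B$. Passing to an infinite subsequence, we may assume that one of them, $\Pi$, contains every $\operatorname{Val}(x_i)$. By Step 2, $\Pi$ is defined by inequalities of the form (2). These are preserved by adding a multiple of $\mathbf 1$ and by taking coordinatewise maxima.

**Step 4: boxes inside the convex hull.** The differences $D_l(w)=w_l-w_{l-1}$, for $l=1,\dots,e$, are coordinates on $\Gamma^e$. Let $d_l(i)=D_l(\operatorname{Val}(x_i))$, so that $d_l(i+1)\ge d_l(i)+\kappa$. For $i_0<\dots<i_e$, define
$$\operatorname{Box}(i_0,\dots,i_e)=\{w:\ d_l(i_{l-1})<D_l(w)<d_l(i_l)\text{ for all }l\}.$$
We claim that this box lies in $\Pi$, and that every $x\in E^+$ with $\operatorname{Val}(x)$ in the box lies in $\operatorname{conv}(x_{i_0},\dots,x_{i_e})$.

Let $w$ be in the box. The sequence $l\mapsto\operatorname{Val}_l(x_{i_j})-w_l$ has increments $d_l(i_j)-D_l(w)$. They are positive for $l\le j$ and negative for $l>j$. So the sequence has a strict maximum $\mu_j$ at $l=j$. It follows that
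$$w=\max_j\big(\operatorname{Val}(x_{i_j})-\mu_j\mathbf 1\big),$$
and hence $w\in\Pi$.

Now let $\operatorname{Val}(x)=w$. The matrix with entries
$$G_{lj}=\frac{f_l(x_{i_j})}{f_l(x)}\cdot\frac{f_j(x)}{f_j(x_{i_j})}$$
has unit diagonal and infinitesimal entries elsewhere. So $G\xi=\mathbf 1$ has a positive solution. With $\lambda_j=\xi_jf_j(x)/f_j(x_{i_j})>0$, we get $f_l(x)=\sum_j\lambda_jf_l(x_{i_j})$ for all $l$. The equation for $l=o$ says that $\sum_j\lambda_j=1$. This proves the claim.

**Step 5: a chamber inside $S$.** The set $S\cap E$ is described by the signs of finitely many polynomials in the coordinates $f_l$, $l\ne o$. Form a second arrangement from the hyperplanes on which two monomials of one polynomial have equal valuation. Over a chamber of this arrangement, each polynomial has one dominant monomial, and hence constant sign. So the preimage of a chamber under $\operatorname{Val}$ either lies in $S$ or misses $S$.

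For $j_1<\dots<j_e$, let $p(j_1,\dots,j_e)$ be the point of $E^+$ whose ratio $f_l/f_{l-1}$ equals that of $x_{j_l}$, for each $l$. By Ramsey's theorem, there is an infinite set $J$ of positive multiples of 4 such that all points $\operatorname{Val}(p(j_1,\dots,j_e))$ with indices in $J$ lie in one cell $C^*$ of the second arrangement.

Take $a_1<b_1<\dots<a_e<b_e$ in $J$. The cell $C^*$ contains the corners, and therefore all, of the set
$$\{w:\ d_l(a_l)\le D_l(w)\le d_l(b_l)\text{ for all }l\}.$$
In particular, $C^*$ is a chamber. This set lies in $\operatorname{Box}(a_1-1,b_1+1,\dots,b_e+1)\subseteq\Pi$. By Step 3, some point of $A$ differs from its center by at most $4\varepsilon<\kappa/2$ in each $D_l$. That point lies in $C^*$. Hence $\operatorname{Val}^{-1}(C^*)\subseteq S$.

**Step 6: a path across the ladder.** Now take $a_1<\dots<a_e<b_1<\dots<b_e$ in $J$. Move from $p(a_1,\dots,a_e)$ to $p(b_1,\dots,b_e)$ by increasing one ratio $f_l/f_{l-1}$ at a time, in the order $l=e,\dots,1$. This is a continuous semialgebraic path.

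Each stage changes only $D_l$, and it joins two points $p(\cdot)$ with increasing indices in $J$. So $\operatorname{Val}$ stays in $C^*$, and the path lies in $S$. During stage $l$, $\operatorname{Val}$ also stays in
$$\operatorname{Box}(a_1-1,\dots,a_l-1,\ b_l+1,\dots,b_e+1).$$
By Step 4, the path lies in $\operatorname{conv}(x_1,\dots,x_{b_e+1})$.

Again by Step 4, its start is a convex combination of points with indices at most $a_e+1$. Its end is a convex combination of points with indices at least $b_1-1>a_e+1$. So $\ell_{b_1-1}$ is negative at the start and positive at the end. It therefore vanishes on the path, contradicting condition 2. □

*Proof of Theorem 1(a) and (c).* Part (a) follows from Lemmas 1–3, Theorem 2 and Proposition 1. By Lemma 4 and Theorem 2, $F$ has a dent exactly when it has one with at most $2m+4$ inequalities. That is a first-order sentence over the reals, which proves (c). □

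## 6 Hardness

### 6.1 Construction

A *polytope circuit* is an acyclic circuit whose leaves are rational points. Each gate computes $\operatorname{conv}(X\cup X')$, or a Minkowski sum $aX+bX'$ with rational $a,b\ge0$. To apply an affine map to the output, apply its linear part to the leaves and add one gate for the translation.

**Lemma 5.** *For fixed rational $\beta$, a polytope circuit can be converted in polynomial time into a two-action MDP whose achievable polytope is the circuit's output.*

*Proof.* Insert identity gates so that the circuit is layered, with all leaves at depth $H$. Let $M\ge1$ be an integer bounding all sums $a+b$. Use one state per node, start at the output, and add an absorbing state with zero reward.

At a hull gate, each action moves to the corresponding input with probability $1/M$. At a sum gate, both actions move to the inputs with probabilities $a/M$ and $b/M$. All remaining probability goes to the zero state. Gates have zero reward. A leaf with point $z$ is absorbing, with reward vector $(M/\beta)^Hz$.

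By induction, the optimal normalized value in direction $\lambda$ at a node of height $h$ is $(M/\beta)^{H-h}$ times the support function of that node. So $\mathcal P$ and the output have the same support function. □

**Lemma 6.** *From a 3-CNF formula one can compute in polynomial time a rational $\gamma\in(0,1)$ and a circuit for a polygon $Y\ni(0,1)$ with the following property. The minimum of $y-t^2$ over $(t,y)\in Y$ is 0 if the formula is satisfiable, and at least $\gamma$ otherwise.*

*Proof.* Let the formula have $N$ variables and $M$ clauses. For real $\lambda$, put $u_0=\lambda$ and $u_i=1-|2u_{i-1}-1|$. Let $Z$ be the set of odd multiples of $2^{-N-1}$ in $[0,1]$. We have
$$4u_{i-1}(1-u_{i-1})=u_i+u_i(1-u_i),\qquad |u_N-\tfrac12|=2^N\operatorname{dist}(\lambda,Z).$$
Iterating the first identity gives
$$\lambda^2-\operatorname{dist}(\lambda,Z)^2=\lambda-4^{-N-1}-\sum_{i=1}^N4^{-i}u_i.\tag{4}$$

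Let $b_i=2u_{i-1}-1$. On $Z$, the signs of $b_1,\dots,b_N$ run through all assignments, and $|b_i|\ge2^{-N}$. Associate with the two literals of variable $i$ the functions
$$\min(\pm b_i,0)=\pm(u_{i-1}-\tfrac12)+\tfrac12(u_i-1).$$
Let $\psi\le0$ be the average, over the clauses, of the maximum of their literal functions. It is $2^N$-Lipschitz. Define
$$f(\lambda)=\lambda^2-\operatorname{dist}(\lambda,Z)^2+8^{-N}\psi(\lambda).$$

If the formula is satisfiable, then $\max_\lambda(f(\lambda)-\lambda^2)=0$. Otherwise $\psi\le-2^{-N}/M$ on $Z$. Then $\psi\le-2^{-N}/(2M)$ within distance $4^{-N}/(2M)$ of $Z$. Both inside and outside this range,
$$f(\lambda)-\lambda^2\le-\gamma,\qquad\gamma=16^{-N}/(4M^2).$$

We next build $f$ from affine functions, using maxima and nonnegative linear combinations. By (4), $f$ is an average of maxima of functions of the form
$$A_N=A_0-\sum_{i=1}^Nc_iu_i,\qquad A_0\text{ affine},\quad|c_i-4^{-i}|\le8^{-N}.$$
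Let $A_i$ denote the partial sums, and put $e_i=\sum_{j>i}2^{j-i}c_j\ge0$. Then $e_N=0$ and $e_{i-1}=2(c_i+e_i)$. For $i\ge1$,
$$c_i-e_i\ge2^{-i-N}-2^N8^{-N}\ge0 .$$
With $a=c_i\mp e_i\in[0,e_{i-1}/2]$, we have
$$A_i\pm e_iu_i=\max\big(A_{i-1}-2au_{i-1},\ A_{i-1}+2au_{i-1}-2a\big).$$
Up to a constant, each argument is a convex combination of the two functions $A_{i-1}\pm e_{i-1}u_{i-1}$. So $O(N)$ operations build $A_N$.

Replace each affine function $2t\lambda-y$ by the point $(t,y)$, each maximum by a hull, and each combination by a Minkowski sum. The resulting polygon $Y$ satisfies $f(\lambda)=\max_Y(2t\lambda-y)$. Hence
$$\max_Y(t^2-y)=\max_\lambda\big(f(\lambda)-\lambda^2\big).$$
Taking the hull with $(0,1)$ replaces $f$ by $\max(f,-1)$, which preserves both bounds. □

### 6.2 Correctness

*Proof of Theorem 1(b).* A policy simplex meeting $S_\theta$ is a certificate, so the problem is in NP by Proposition 2.

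We first make the dent rational. Choose rational $\theta_i\uparrow\theta$. Choose rational polytopes $Q_i\supseteq Q$ that converge to $Q$ and have a bounded number of vertices. By compactness and closedness of the level sets, the corresponding functions $g_i$ converge to $g$ pointwise on the interval of the dent. They have boundedly many break points. Along a subsequence, some fixed subinterval is therefore free of break points. The $g_i$ cannot all be concave there, since $g$ is not. So some $(\theta_i,Q_i)$ is a dent, and we rename it $(\theta,Q)$.

For $p\in\mathbb R^2$, let $Q_p=\{x:(p,x)\in Q\}$. The basic solutions of this linear system are rational affine functions of $p$. Their feasibility changes only on finitely many lines. The strictly convex graph of $g$ meets each line at most twice. So we can choose a rational $t_0$, near which $g$ is smooth and $g''>0$, and a small disc $O$ around $(t_0,g(t_0))$ that avoids these lines. On $O$,
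$$Q_p=\operatorname{conv}(\sigma_1(p),\dots,\sigma_s(p))$$
for fixed rational affine maps $\sigma_j$.

Given a formula, take $Y$ and $\gamma$ from Lemma 6. Compute an integer $R\ge1$ of polynomial length with $Y\subseteq[-R,R]^2$. Let $\eta=\gamma/(CR^3)$ for a large integer constant $C$. Compute rationals $a_0,a_1,a_2$ within $\eta^3$ of the fixed algebraic numbers $g(t_0)$, $g'(t_0)$ and $g''(t_0)/2$. Define
$$\Phi(t,y)=\big(t_0+\eta t,\ \ a_0+a_1\eta t+a_2\eta^2(y-\gamma/2)\big).$$
For $C$ large, $\Phi(Y)\subset O$. By Taylor's theorem, the height of $\Phi(t,y)$ above the graph of $g$ is
$$\tfrac12g''(t_0)\,\eta^2\,(y-t^2-\gamma/2)+O(\eta^3R^3).$$
For $C$ large, the first term determines the sign whenever $|y-t^2-\gamma/2|\ge\gamma/2$. If the formula is unsatisfiable, $\Phi(Y)$ therefore lies strictly above the graph. If it is satisfiable, $\Phi(Y)$ has points on both sides and so meets the graph.

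Finally, convexity of $Q$ and $\Phi(Y)$ gives
$$\operatorname{conv}\bigcup_j\sigma_j(\Phi(Y))=\bigcup_{p\in\Phi(Y)}Q_p .$$
The left side has a circuit of polynomial size, so by Lemma 5 it is an achievable polytope. By (1), the right side meets $S_\theta$ exactly when the formula is satisfiable. □

## 7 Applications

### 7.1 Extended Ratios

**Corollary 1.** *Fix a rational discount factor and a rational $\omega>0$. For MDPs with positive expected reward and risk, maximizing $\mathfrak r/\mathfrak d^\omega$ is strongly polynomial if $\omega\ge1$. Its decision version is NP-complete if $\omega<1$, even when every policy has $\mathfrak r,\mathfrak d\in[1/2,2]$.*

*Proof.* Extend the ratio to a criterion with level sets
$$S_\theta=\{\mathfrak r,\mathfrak d\ge0,\ \mathfrak r\ge\theta\,\mathfrak d^\omega\}.$$
These are convex for $\omega\ge1$. For $\omega<1$, take $\theta=1$ and define $Q$ by $t=\mathfrak d$, $y=-\mathfrak r$ and $\mathfrak r,\mathfrak d\in[1/2,2]$. Then $g(t)=-t^\omega$, which gives a rational dent. The instances of §6 have their achievable polytopes inside this square. □

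Unless P = NP, the monotonicity assumption of [Zadorojniy *et al.*, 2023] therefore cannot be dropped for any rational $\omega\in(0,1)$.

### 7.2 Smooth Criteria

**Corollary 2.** *Suppose $F$ is $C^1$ with nonzero gradient on an open convex set and is not quasiconcave there. Then $F$ has a dent.*

*Proof.* On some segment $a+tu$, the minimum $\theta$ of $F$ is smaller than both endpoint values. Let $t^*$ be the last minimizer, and let $z$ be a direction in which $F$ has negative derivative at that point. Define $Q$ by $x=a+tu+yz$, with $(t,y)$ in a small rectangle around $(t^*,0)$.

By the implicit function theorem, $g$ is $C^1$ near $t^*$. It has a local minimum 0 at $t^*$ and is positive to the right. So $g'$ increases somewhere, and $g''>0$ on an interval. □

### 7.3 Beyond Convex Pieces

The next example shows that Theorem 1(a) cannot be obtained by splitting level sets into finitely many convex pieces. Identify $\mathbb R^3$ with the monic real cubics. Let $S$ be the closed set of cubics that do not have three distinct real roots.

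**Lemma 7.** *The indicator function of $S$ has no dent, and $S$ is not a finite union of convex sets.*

*Proof.* The cubics $p_i=(X-2i)(X-2i-1)^2$, $i\ge1$, lie in $S$. For $i<j$ and small $\delta>0$, the cubic $(1-\delta)p_i+\delta p_j$ is positive at $2i+\frac12$ and negative at $2i+1$. It thus has three distinct real roots. So no convex subset of $S$ contains two of the $p_i$.

Suppose there is a dent, and take three of the points given by Lemma 4. The triangle $C$ spanned by their pairwise midpoints misses $S$.

We use the classical interlacing argument (cf. [Dedieu, 1992]). Over $C$, the first, second and third roots range over three compact intervals. If two consecutive intervals met, two cubics of $C$ would share a root at which their derivatives have opposite signs. A convex combination of them would then have a double root, which is impossible.

Hence there are $c_1<c_2$ with $p(c_1)>0>p(c_2)$ for all $p\in C$. Every cubic in $S$ violates one of these two inequalities. Two of our three points violate the same one, and so does their midpoint. This contradicts the fact that the midpoint lies in $C$. □

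## 8 Summary

For a fixed discount factor, every upper semicontinuous semialgebraic criterion of finitely many expected rewards is either strongly polynomial or NP-complete, and the presence of a dent decides which. Algorithm 1 covers the whole tractable side. EMRDPs with rational $0<\omega<1$ lie on the hard side.

The result has two limitations. The exponent in Theorem 1(a) depends on the criterion, and our compactness argument gives no useful estimate of it. For the average model, and for general transitions with the discount factor in the input, the algorithm is strongly polynomial only when it is supplied with a strongly-polynomial optimizer for ordinary MDPs.
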